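# A Deterministic Near-Linear Time $(7/9-\epsilon)$-Approximation for Budgeted Allocations and an Improved Unique Games Lower Bound for GAP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *maximum budgeted allocation* (MBA). Indivisible items are sold to agents, each agent pays the smaller of its budget and the sum of its bids on the items it receives, and the seller maximizes revenue. Chakrabarty and Goel gave a $3/4$-approximation, and a $(3/4-\epsilon)$-approximation in near-linear time. Kalaitzis later reached $3/4+c$ in polynomial time, for a small constant $c$. Our results are:

- For every constant $\epsilon>0$, MBA has a deterministic $(7/9-\epsilon)$-approximation that uses $O(N\log^2N)$ arithmetic operations, where $N$ is the number of positive bids. Bids and budgets are arbitrary.
- The integrality gap of the configuration LP of MBA is at least $7/9$.
- Assuming the Unique Games Conjecture, the *generalized assignment problem* (GAP) is NP-hard to approximate to a factor $5/6+\epsilon$. The previous bound under this assumption was $129/145$.

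## 1 Introduction

A seller facing budget-constrained bidders loses revenue whenever a bidder receives more than it can pay for. Rounding the natural linear program can lose a quarter of its value in this way. We reduce the loss to $2/9$, measured against a stronger relaxation, and do so deterministically in near-linear time.

### 1.1 Maximum Budgeted Allocation

**Definition 1** *An instance of MBA has $n$ agents and $m$ items. Agent $i$ has a budget $B_i>0$ and a bid $b_{ij}\ge0$ on each item $j$. For a bundle $S$ it pays $v_i(S)=\min(B_i,b_i(S))$, where $b_i(S)=\sum_{j\in S}b_{ij}$. The task is to give the agents disjoint bundles of maximum total payment.*

We discard agents and items that occur in no positive bid, so $n+m\le2N$.

**Previous and Related Work:** Andelman and Mansour [AM04] obtained the factor $1-1/e$, and Azar et al. [ABK+08] obtained $2/3$. Chakrabarty and Goel [CG10] and Srinivasan [Sri08] reached $3/4$, the integrality gap of the natural LP. The primal-dual algorithm of [CG10] gives $3/4-\epsilon$ in $\tilde O(nm/\epsilon)$ time.

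Chakrabarty and Goel also asked for the gap of the configuration LP. Kalaitzis et al. [KMN+15] showed that it is at most $2\sqrt2-2$, and that it exceeds $3/4$ in two special cases. Kalaitzis [Kal16] obtained $3/4+c$ for all instances. Beating $15/16$ is NP-hard [CG10], and beating $227/243$ is NP-hard under the Unique Games Conjecture [Vis26].

**Our results:** Section 2 rounds the configuration LP so that every agent pays, in expectation, at least $7/9$ of its LP contribution. Section 3 solves the LP approximately and derandomizes the rounding, both in near-linear time.

The rounding mixes three allocations. One is the bucket rounding of Shmoys and Tardos [ST93], analyzed for MBA in [KMN+15]. The other two first reduce every item to two candidates, and then steer small items toward agents that miss their largest item. Letting small items react to large ones, and combining this with bucket rounding, are ideas from [KMN+15, Kal16]. Our splitting lemma uses Euler partitions [Gab76] and repeated halving [LSV86].

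### 1.2 Relation to the generalized assignment problem

In GAP, each item has a size and a profit for each bin. We seek a most profitable packing that respects the bin capacities. Feige and Vondrák [FV06] approximate it to a factor slightly above $1-1/e$. Beating $10/11$ is NP-hard [CG10], and Viswanathan [Vis26] lowered this to $129/145$ under the Unique Games Conjecture. Section 4 lowers it to $5/6$ under the same conjecture. A proof of the conjecture has been announced [OAI26], but we keep it as a hypothesis.

### 1.3 The LP Relaxation for MBA

The configuration LP is

$$\mathrm{LP}=\max\Big\{\sum_{i,S}v_i(S)y_{iS}:\ \ \sum_Sy_{iS}\le1\ \ \forall i;\quad\sum_i\sum_{S\ni j}y_{iS}\le1\ \ \forall j;\quad y\ge0\Big\}.$$

We work with solutions whose entries are multiples of $1/(2K)$.

**Definition 2** *Let $K$ be a power of two. A $K$-solution gives each agent $2K$ bundles, possibly empty or repeated, so that each item lies in at most $2K$ bundles overall. We write $\mathrm{val}_i$ for the average of $v_i$ over the bundles of agent $i$.*

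## 2 A rounding algorithm for MBA

Fix a $K$-solution. An occurrence of item $j$ in a bundle $S$ of agent $i$ is a *piece*, of *size* $b_{ij}/\max(B_i,b_i(S))$. The sizes in $S$ add up to $v_i(S)/B_i\le1$. An agent that receives distinct items whose pieces have total size $x$ pays at least $B_i\min(1,x)$. We also give each agent $K$ pieces of size $0$ of a private dummy item.

### 2.1 Splitting the pieces

**Lemma 2.1** *Let the pieces be arranged in disjoint lists, and let $\kappa$ be a power of two. The pieces can be split into $\kappa$ classes so that every class contains $\lfloor|P|/\kappa\rfloor$ or $\lceil|P|/\kappa\rceil$ members of each of the following sets $P$: a prefix of a list, the pieces of an item, and the pieces of an item within one list. This takes $O(\log\kappa)$ time per piece.*

**Proof:** Let $\kappa=2$. Form one matching by pairing consecutive pieces of each list, starting at the front. Form another by pairing pieces of the same item, first within lists and then across lists. The union of two matchings is bipartite, and we take its two sides as the classes. Each $P$ consists of pairs of one matching and at most one further piece, so it is split evenly. For larger $\kappa$, recurse on both classes. □

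Our lists are always sorted by non-increasing size, and we choose one class uniformly at random. Each piece is then chosen with probability $1/\kappa$. The total size chosen from a list is $\int_0^1n_t\,dt$, where $n_t$ counts its chosen pieces of size greater than $t$. Each $n_t$ takes at most two values, and these are consecutive.

Call the maximum minus the minimum of a random variable its *spread*. It follows that the total chosen from a list has spread at most the largest size in that list.

We use two splits. The *first split* has one list per agent and $\kappa=2K$, so at most one piece of each item is chosen. The *second split* has $\kappa=K$, so at most two pieces of each item are chosen. It uses three lists per agent:

- The *top* list holds the agent's $K$ largest pieces.
- The *regular* list holds, for each item, the agent's $K$ largest remaining pieces of that item, or all of them if there are fewer.
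- The *surplus* list holds the rest.

Fix an agent. Let $H$ be its total chosen size in the first split. Let $b,V,Z$ be the totals chosen from its top, regular and surplus lists. Put $U=b+Z$ and $L=\mathrm{val}_i/B_i$, so that $\mathbb EH=L\le1$ and $\mathbb E(U+V)=2L$. Let $\tau$ be the smallest size in the top list, and put $w=1-\tau$. Exactly one top piece is chosen, so $b\in[\tau,1]$.

**Claim 2.2**

*(a) $\mathbb EU\le1$.*

*(b) Regular pieces have size at most $\tau$, and surplus pieces have size at most $\min(\tau,w)$.*

*(c) Each list supplies at most one chosen piece of an item. A chosen surplus piece comes with a chosen regular piece of the same item that is at least as large.*

**Proof:** Take a family $\mathcal A$ of $K$ of the agent's bundles that contains all its non-dummy top pieces. Suppose an item has $K+t$ non-top pieces. At least $t$ of them lie in $\mathcal A$, and its surplus pieces are the $t$ smallest. So the top and surplus sizes add up to at most the total size in $\mathcal A$, which is at most $K$. This proves (a).

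Non-top pieces have size at most $\tau$. If $\tau>1/2$, the top pieces lie in distinct bundles, so every bundle of $\mathcal A$ contains one. The other pieces in $\mathcal A$ then have size at most $w$, and hence so do the surplus pieces. This proves (b).

A list has at most $K$ pieces of an item, and an item with surplus pieces has exactly $K$ regular ones. Lemma 2.1 gives (c). □

### 2.2 The algorithm

A class of the second split defines a multigraph on the agents.

- An item whose two chosen pieces belong to one agent is *sure*, and goes to that agent.
- An item with chosen pieces of two agents is an edge between them. Its size at each end is the size of that agent's piece.
- An item with one chosen piece is an edge to a new dummy agent.

The *top edge* of an agent is the edge that carries its chosen top piece. If that piece lies on a sure item, the agent gets a new top edge of size $0$ to a new dummy agent. The only edge of a dummy agent is its top edge. By Claim 2.2(c), all other edges at an agent carry regular pieces.

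An edge is *mutual* if it is the top edge of both ends, and *plain* if it is the top edge of neither. An edge at $i$ is a *child edge of $i$* if it is the top edge of its other end only. The *status* of an agent is *rich* if it receives its top edge, and *poor* otherwise.

At every agent, sort the child edges by non-increasing size and pair them consecutively. Do the same for the plain edges. The pairs of plain edges link into trails. Direct each trail, so that every agent receives exactly one edge from each of its plain pairs. One fair coin, the *trail coin*, decides whether to reverse all trails. We call the result the *default* allocation of the plain edges.

---

**Algorithm 1** Run one of the following three procedures.

**Bucket (probability $3/9$).** Choose a class of the first split, and give each item to the owner of its chosen piece.

**Transfer (probability $4/9$).** Choose a class of the second split, and allocate plain edges by default.

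1. Use an independent fair coin for each mutual edge, each pair of child edges, and each unpaired child edge. For a single edge, the coin decides which end receives it. For a pair at $i$, it decides which edge goes to $i$, and the other edge goes to its other end.
2. Hand over every plain edge whose holder is rich and whose other end is poor. There is one exception. If the top edges of the two ends are governed by the same coin, hand the edge over only if one extra fair coin shows heads.

**Copy (probability $2/9$).** Choose a class of the second split, and allocate plain edges by default.

1. Fix statuses that agree across every child edge and differ across every mutual edge.
2. Use one fair coin to decide whether to flip all statuses, and allocate the top edges accordingly.

---

The statuses needed by Copy exist. Consider a connected component of child edges with $t$ agents. It has at least $t-1$ edges, each of which is the top edge of exactly one agent. So at most one of its agents has a mutual top edge. Direct the mutual edges arbitrarily, and give each component the status of that agent, or an arbitrary status if there is none.

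**Theorem 2.3** *Under Algorithm 1, every agent $i$ pays at least $\frac79\mathrm{val}_i$ in expectation.*

The theorem follows from the next two lemmas. We fix an agent and measure its payment in units of its budget. All signs $\pm$ are independent and uniform.

**Lemma 2.4** *Fix a class of the second split. There are numbers $r_1,r_2\ge0$, each at most the largest chosen regular size, with $r_1+r_2\le V-Z$, such that for $I=\frac12(U+V\pm b\pm r_1\pm r_2)$,*

$$2\,\mathbb E[\text{payment in Transfer}]+\mathbb E[\text{payment in Copy}]\ \ge\ \tfrac12\min(1,U)+\tfrac12\min(1,V)+2\,\mathbb E\min(1,I).$$

**Lemma 2.5** *Taking expectations also over the classes,*

$$\Lambda:=3\,\mathbb E(H-1)^++\mathbb E(U-1)^++\mathbb E(V-1)^++4\,\mathbb E(I-1)^+\ \le\ 2L.$$

**Proof of Theorem 2.3:** By Lemma 2.4, nine times the expected payment is at least

$$3\,\mathbb E\min(1,H)+\mathbb E\min(1,U)+\mathbb E\min(1,V)+4\,\mathbb E\min(1,I)=9L-\Lambda\ge7L.\qquad\square$$

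Round an optimal LP solution down to multiples of $1/(2K)$, and let $K$ grow. This gives the following.

**Corollary 2.6** *Every instance has an allocation of value at least $\frac79\mathrm{LP}$.*

**Proof of Lemma 2.4:** Let $Z'$ be the total size of the agent's sure items, each counted at its larger piece. Let $b'\in\{0,b\}$ be the size of its top edge. Let $C$ and $P$ be the total sizes of its child and plain edges, and put $T=C+P$. Claim 2.2(c) gives

$$Z'+b'\ge U,\qquad Z'+T\ge V,\qquad T\le V-Z.\tag1$$

Call a non-top edge *aligned* if the agent receives both it and the top edge, or neither. If the aligned edges have total size $x$, the payment is at least

$$\varphi(x)=\begin{cases}\min(1,Z'+b'+x)&\text{if the agent is rich,}\\ \min(1,Z'+T-x)&\text{if it is poor.}\end{cases}$$

Both functions are concave. In both procedures the status is uniform and independent of the trail coin. Condition on the status and the trail coin. Let $k$ be the total size of the plain edges that are aligned by default.

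In Copy no child edge is aligned, so the payment is at least $\varphi(k)$.

Now consider Transfer. Let $r_1$ be the largest size of a child edge, or $0$ if there is none, and put $c^\pm=(C\pm r_1)/2\ge0$. By the sorted pairing, the aligned child edges have total size $c^-+\alpha r_1$ for some $\alpha\in[0,1]$. Their coins are independent of the agent's status, so $\mathbb E\alpha=1/2$.

Handovers never make an edge aligned, and an aligned plain edge is handed over with probability exactly $1/2$. Indeed, if a different coin governs its other end, that end has the opposite status with probability $1/2$. If the same coin governs it, the statuses are always opposite and the extra coin decides. So the plain edges that stay aligned have total size $\gamma k$, with $\gamma\in[0,1]$ and $\mathbb E\gamma=1/2$. (Take $\alpha=1/2$ if $r_1=0$, and $\gamma=1/2$ if $k=0$.)

We claim that $\varphi(c^-+\alpha r_1+\gamma k)$ is at least

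$$\psi:=\varphi(c^-)+\alpha\big[\varphi(c^++k)-\varphi(c^-+k)\big]+\gamma\big[\varphi(c^-+k)-\varphi(c^-)\big].\tag2$$

By concavity it suffices to check the four corners $(\alpha,\gamma)\in\{0,1\}^2$. Three are equalities, and $(1,0)$ follows from the concavity of $\varphi$.

Since $2\,\mathbb E\psi=\varphi(c^-)+\varphi(c^++k)$, the left side of the lemma is conditionally at least

$$\varphi(c^-)+\varphi(k)+\varphi(c^++k)\ \ge\ \varphi(0)+\varphi(c^-+k)+\varphi(c^++k).$$

Now remove the conditioning. For either status, the trail coin makes $k=(P\pm r_2)/2$. By the sorted pairing, $r_2$ is at most the largest size of a plain edge. Hence $r_1+r_2\le T\le V-Z$.

By (1), the term $\varphi(0)$ averages to at least $\frac12\min(1,U)+\frac12\min(1,V)$. The other two terms average to $2\,\mathbb E\min(1,I')$, where $I'=Z'+\frac12(b'+T\pm b'\pm r_1\pm r_2)$. By (1), the center of $I'$ is at least that of $I$. Also $b'\le b$. So $\mathbb E\min(1,I')\ge\mathbb E\min(1,I)$. □

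### 2.3 Proof of Lemma 2.5

We use three elementary facts. Let $X$ be a random variable, and let $\chi\in[0,1]$ be a random variable of mean $\theta$.

- **(F1)** If $X$ has spread at most $r$, then $\mathrm{Cov}(\chi,X)\le r\theta(1-\theta)$. This holds because the covariance is $\theta(1-\theta)$ times a difference of two weighted averages of $X$.
- **(F2)** If $X$ has spread at most $r>0$, then $\mathbb EX^+\le((\mathbb EX+r)^+)^2/(4r)$. Apply (F1) to $\chi=\mathbf 1[X>0]$ and maximize over $\theta$.
- **(F3)** If $X\in\{0,1\}$ has mean $f$, then $\mathrm{Cov}(\chi,X)\le d(\theta,f):=\min(\theta,f)-\theta f$.

The function $d$ is concave in $f$, and $d(\theta,f)=d(1-\theta,1-f)$. It is at most each of $\theta(1-f)$, $f(1-\theta)$ and $f(1-f)$.

Put $u=1-b\in[0,w]$, $\sigma=\mathbb Eu$, $z=\mathbb EZ$ and $s=\sigma-z$. Claim 2.2(a) says that $s\ge0$. Let $W=(V+Z)/2$ and $X=W+\frac12(\pm r_1\pm r_2)$. Then $I$ equals $X$ or $X+b$, with probability $1/2$ each.

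The spread of $V$ is at most $\tau$, that of $Z$ is at most $\min(\tau,w)$, and that of $W$ is at most $\min(\tau,\frac12)$. The spreads of $H$, $U$ and $b+W$ are at most $1$.

Enlarging $r_1$ or $r_2$ can only increase $\mathbb E(I-1)^+$. Enlarge both to $\tau$ and apply (F2) to $b+W$. Whenever $\mathbb EW\le1$, this gives

$$4\,\mathbb E(I-1)^+\le\tfrac12\big(\mathbb E(b+W)\big)^2+\tfrac14\tau^2+\tfrac12\mathbb E(W+\tau-1)^++\mathbb E(W-1)^+.\tag3$$

**Reduction to $L=1$.** Add a constant $\delta$ to $V$, and add $\delta/2$ to $H$, $W$, $I$ and $L$, keeping $r_1,r_2$ fixed. Then $\Lambda-2L$ is convex in $\delta$. Since $Z\le V$, the interval $[z-\mathbb EV,\ 2-2L]$ contains $0$. It suffices to prove $\Lambda\le2L$ at its two ends.

At the left end, put $e=\mathbb EU\le1$. Then $\mathbb EV=\mathbb EW=z$, $2L=e+z$ and $\tau\le e-z$. In particular, $V\le1$ and $W\le1$ always. Using (F2), (3) and $(U-1)^+\le Z$,

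$$\Lambda\le\tfrac3{16}(e+z)^2+\min(z,\tfrac14e^2)+\tfrac12e^2+\tfrac14(e-z)^2+\tfrac14\big((e-\tfrac12)^+\big)^2.$$

Write $z=e\zeta$ with $\zeta\in[0,1]$. Since $e\le1$, the right side is at most

$$e\big(1-\tfrac18\zeta+\tfrac7{16}\zeta^2+\min(\zeta,\tfrac14)\big)\le e(1+\zeta)=2L.$$

The inequality holds at $\zeta=0,\frac14,1$, and by convexity in between.

From now on we are at the right end, where $\mathbb EH=1$ and $\mathbb EV=1+s$. Since $\delta\ge0$, we still have $r_1+r_2\le V-Z$. Write $\sigma=wq$ and $s=wp$, with $0\le p\le q\le1$. If $w=0$, take $p=q=0$.

**The bucket term.** Let $\theta=\Pr[H>1]$. Then $\mathbb E(H-1)^+$ is the integral over $t$ of $\mathrm{Cov}(\mathbf 1[H>1],n_t)$. For $t\ge\tau$, the count $n_t$ is a $0$–$1$ variable of mean $\Pr[b>t]/2$. These means average to $(1-q)/2$ over $t\in[\tau,1]$. By (F1), (F3) and concavity,

$$\mathbb E(H-1)^+\le\tau\,\theta(1-\theta)+w\,d\big(\theta,\tfrac{1-q}2\big).\tag4$$

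The right side increases for $\theta\le(1-q)/2$, and is a concave quadratic beyond that point. Its maximum is

$$h(\tau,q)=\begin{cases}(1-q^2)/4&\text{if }q\le\frac{1-\tau}{1+\tau},\\[2pt](1+\tau-wq)^2/(16\tau)&\text{otherwise.}\end{cases}$$

As a maximum of affine functions of $\tau$, the function $h$ is convex in $\tau$.

**Case 1: $\tau\le3/10$.** We have $\mathbb E(U-1)^+\le z$, $\mathbb E(V-1)^+\le s+\tau/4$ and $\mathbb EW=(1+\sigma)/2$. With (3) and (F2),

$$\Lambda\le3h(\tau,q)+\frac98+\frac\sigma4+\frac{\sigma^2}8+\frac{\tau+\tau^2}4+\frac{((\sigma+4\tau-1)^+)^2}{32\tau}+\frac{((\sigma+2\tau-1)^+)^2}{16\tau}.$$

At $\tau=0$ the last two terms are replaced by their limit, $0$. For fixed $q$, with $\sigma=(1-\tau)q$, the bound is convex in $\tau$. So we check the two ends.

- At $\tau=0$ it is $\frac{15}8+\frac14q-\frac58q^2\le1.9$.
- At $\tau=3/10$ and $q\le7/13$ it is at most $1.977+0.205q-0.637q^2<1.994$.
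- At $\tau=3/10$ and $q\ge7/13$ it is convex in $q$. It is below $2$ at $q=7/13$ by the previous line, and below $1.79$ at $q=1$.

**Case 2: $\tau\ge3/10$.** Fix a class, and name the radii so that $r_1\ge r_2$. Enlarge them to $r=\max(r_1,(V-Z)/2)$ and $V-Z-r$. Then $X$ is uniform on the four points $Z,\ V-r,\ Z+r,\ V$.

The spreads give $Z\le z+\tau\le1$ and $u\le w\le V\le1+s+\tau$. For the two middle points we get

$$(Z+r-1)^++(V-r-1)^+=\max(0,\ Z+r_1-1,\ V+Z-2)\le(Z-w+s)^+,$$

$$(Z+r-u)^++(V-r-u)^+\le V+Z-2u+R,\qquad R:=\big(u+\max(u,r_1)-V\big)^+.$$

So the contribution of this class to the last three terms of $\Lambda$ is at most

$$\tfrac32(Z-u)^++\tfrac12(Z-w+s)^++V+\tfrac12Z-\tfrac32u+\tfrac32(V-1)^++\tfrac12R.$$

Let $z_0\ge0$ be the minimum of $Z$. Then $Z\in[z_0,z_0+w]$ and $z_0+s\le w$, so

$$(Z-u)^+\le Z-\frac{z_0u}w,\qquad(Z-w+s)^+\le\frac{(z_0+s)(Z-z_0)}w.$$

The expectations are at most $z-qz_0$ and $qz_0+sz/w$. (If $w=0$, both left sides and $R$ vanish.) With $g=\frac12q-p+\frac12p(q-p)$, we obtain $\Lambda\le1+D$, where

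$$D=3\,\mathbb E(H-1)^++\tfrac32\mathbb E(V-1)^++\tfrac12\mathbb ER+wg.$$

It remains to prove $D\le1$. Let $\eta=\Pr[V>1]$, so that $\mathbb E(V-1)^+=\eta s+\mathrm{Cov}(\mathbf 1[V>1],V)$. For parameters $\xi$ and $y$ chosen below, define

$$A=3\theta(1-\theta)+\tfrac32\eta(1-\eta),\qquad\Gamma_0=3d\big(\theta,\tfrac{1-q}2\big)+\tfrac32\eta p+g,$$

$$\Gamma=\Gamma_0+\tfrac12\xi(1-\xi),\qquad J=3d\big(\theta,\tfrac{1+y}2\big)+\tfrac32d(\eta,y).$$

**Claim 2.7** *For all $\theta,\eta,y,q\in[0,1]$ and $p,\xi\in[0,q]$:*

*(i) $3A+7\Gamma_0+\frac12\xi(7-7p-3\xi)\le10$;*

*(ii) $A+\Gamma\le2$;*

*(iii) $A+J\le2$;*

*(iv) $2A+\Gamma+J+\frac12y\xi\le4$.*

We first finish the lemma using the claim.

*Suppose $\tau\le1/2$.* Then $r_1\le w$. As a function of $u$, the quantity $R$ is convex and vanishes at $u=0$. So $R\le(u/w)(2w-V)^+$. Let $\xi\le q$ be the mean of $(u/w)\mathbf 1[V<2w]$. By (F1), $\mathbb ER\le\xi(w-s-\tau\xi)$. Together with (4), this gives

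$$D\le\tau A+w\Gamma_0+\tfrac12\xi(w-wp-\tau\xi).$$

With the other parameters fixed, this is affine in $\tau$. It is at most $1$ at $\tau=3/10$ by (i), and at $\tau=1/2$ by (ii).

*Suppose $\tau>1/2$,* and put $\ell=\tau-\frac12$. For $t\in[\frac12,\tau)$, let $y_t$ be the expected number of chosen regular pieces larger than $t$. Let $y$ be the average of $y_t$ over this range.

A bundle has at most one piece larger than $1/2$, so $y_t\le1$. No surplus piece is that large, so in the first split $n_t$ has mean $(1+y_t)/2$. For these $t$ we use (F3) in place of (F1), for both $H$ and $V$. By concavity they contribute at most $\ell J$ to $D$.

To bound $R$, let $\tilde V$ be obtained from $V$ by capping each piece at $1/2$. It has spread at most $1/2$ and mean at least $1-\ell y$. We have $R\le u$ and $R\le(u+\frac12-\tilde V)^+$. Since $u\le1/2$, these give $R\le2u(1-\tilde V)^+$: use the first bound if $\tilde V\le1/2$, and convexity in $u$ of the second otherwise.

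Let $\xi\le q$ be the mean of $(u/w)\mathbf 1[\tilde V<1]$, or $0$ if $w=0$. By (F1), $\mathbb ER\le w\xi(1-\xi)+2w\ell y\xi$. Therefore

$$D\le\tfrac12A+w\Gamma+\ell J+w\ell y\xi.$$

Put $\lambda=2w$, so that $1-\lambda=2\ell$. By (ii), (iii) and (iv),

$$2D\le\lambda^2(A+\Gamma)+(1-\lambda)^2(A+J)+\lambda(1-\lambda)\big(2A+\Gamma+J+\tfrac12y\xi\big)\le2.\qquad\square$$

**Proof of Claim 2.7:** *(i)* Maximize separately over $\theta\in[0,1]$, $\eta\in[0,1]$ and $\xi\in[0,q]$. The left side is at most $30h(\frac3{10},q)+\frac98+7q-\frac32q^2+\pi$, where

$$\pi=\tfrac{21}8p^2-\tfrac74p-\tfrac18\big((7p-3)^+\big)^2+\tfrac1{24}\big((6q+7p-7)^+\big)^2.$$

If $q\le7/13$, the last term vanishes and $p<2/3$, so $\pi\le0$. The total is at most $\frac{69}8+7q-9q^2\le\frac{69}8+\frac{49}{36}<10$.

If $q\ge7/13$, bound the last term by $\frac1{24}((7p-1)^+)^2$. On $[0,\frac37]$, the resulting bound on $\pi$ is convex in $p$ and non-positive at both ends. For $p\ge\frac37$ it equals $\frac38-\frac{35}{24}(1-p)^2$. In both cases $\pi\le\frac38-\frac{35}{24}(1-q)^2$, since this number is positive. The total is at most $(509-70q+5q^2)/48<10$.

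*(ii)* The $\eta$-terms are at most $\frac38(1+p)^2$. Adding $g$ gives

$$\tfrac38+\tfrac12q+\tfrac14p(2q-1)-\tfrac18p^2\le\tfrac38+\tfrac12q+\tfrac18\big((2q-1)^+\big)^2.$$

Also $\frac12\xi(1-\xi)\le\frac12q(1-q)+\frac18((2q-1)^+)^2$. Hence

$$A+\Gamma\le6h(\tfrac12,q)+\tfrac38+q-\tfrac12q^2+\tfrac14\big((2q-1)^+\big)^2.$$

On $[0,\frac13]$ this is $2-2(q-\frac14)^2$. On $[\frac13,\frac12]$ it is $(33-2q-5q^2)/16<2$. On $[\frac12,1]$ it is convex, with end values $123/64$ and $15/8$.

*(iii)* By the symmetry of $d$, we have $A+J\le6h(\frac12,y)+3h(\frac12,|1-2y|)$. On $[0,\frac13]$ this is $2-\frac98(y-\frac13)^2$. On $[\frac13,\frac23]$ it is $2-\frac{45}{16}(y-\frac13)^2$. On $[\frac23,1]$ it is at most $\frac{49}{48}+\frac34$.

*(iv)* Use $d(\theta,\frac{1-q}2)\le\frac{1-q}2(1-\theta)$ and $d(\theta,\frac{1+y}2)\le\frac{1-y}2\theta$. The $\theta$-terms are then at most $3-\frac34(q+y)+\frac3{32}(q-y)^2$. The $\eta$-terms are at most $\frac3{16}(2+p)^2+\frac32y(1-y)$. After adding $g$, the terms containing $p$ are at most $\frac14p-\frac5{16}p^2\le\frac1{20}$. So the left side is at most

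$$\tfrac{19}5+\tfrac34y-\tfrac32y^2-\tfrac14q+\tfrac3{32}(q-y)^2+\tfrac12\xi(1-\xi+y).$$

This decreases in $q$, so we may put $q=\xi$. Using $2\xi y\le\xi^2+y^2$, it is then at most

$$\tfrac{19}5+\tfrac1{32}(24y-40y^2+8\xi-8\xi^2)\le\tfrac{19}5+\tfrac7{40}<4.\qquad\square$$

## 3 A deterministic near-linear time algorithm for MBA

**Theorem 3.1** *For every $\epsilon>0$, there is a deterministic algorithm that finds an allocation of value at least $(7/9-\epsilon)\mathrm{LP}$ with $N\log^2N\cdot\mathrm{poly}(1/\epsilon)$ arithmetic operations.*

The theorem follows from the next two lemmas after rescaling $\epsilon$. Assume $\epsilon\le1/2$, and let $K$ be the least power of two with $2K\ge\epsilon^{-2}\ln(n+m)$. The first lemma applies the multiplicative-weights method of Garg and Könemann [GK07], with lazy updates in the manner of Fleischer [Fle00].

**Lemma 3.2** *A $K$-solution with $\sum_i\mathrm{val}_i\ge(1-O(\epsilon))\mathrm{LP}$ can be computed deterministically with $K^2N\cdot\mathrm{poly}(1/\epsilon)$ operations.*

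**Proof:** We select pairs $(i,S)$ one at a time. The *load* of an agent or item is the number of selected pairs that involve it, and its *weight* is $(1+\epsilon)^{\text{load}}$. The *rate* of $(i,S)$ is the total weight of $i$ and the items of $S$, divided by $v_i(S)$.

Put $\gamma_0=(1+\epsilon)/(1-\epsilon)$ and $\gamma_1=(1+\epsilon)\gamma_0$. In each step we select a pair whose rate is within a factor $\gamma_1$ of the minimum. We stop when some load reaches $2K$, and pad with empty bundles.

Let $\Phi$ be the sum of all weights. Averaging over an optimal LP solution shows that the minimum rate is at most $\Phi/\mathrm{LP}$. So selecting $(i,S)$ multiplies $\Phi$ by at most $1+\epsilon\gamma_1v_i(S)/\mathrm{LP}$. At the end,

$$(1+\epsilon)^{2K}\le\Phi\le(n+m)\exp\Big(\frac{2K\epsilon\gamma_1\sum_i\mathrm{val}_i}{\mathrm{LP}}\Big).$$

Hence $\sum_i\mathrm{val}_i\ge\frac{\ln(1+\epsilon)-\epsilon^2}{\epsilon\gamma_1}\mathrm{LP}=(1-O(\epsilon))\mathrm{LP}$.

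To find the pairs we use Lawler's deterministic $(1-\epsilon)$-approximation for knapsack. It takes $O(t\log(1/\epsilon)+\epsilon^{-4})$ operations on $t$ items [Law79]. For an agent with $N_i$ bids, the items of a nonempty bundle weigh between $1$ and $N_i(1+\epsilon)^{2K}$. Run the knapsack algorithm, with bids as profits, for each of the $O(K)$ powers of $1+\epsilon$ that cover this range. The best result has rate within $\gamma_0$ of the agent's minimum. Call this a *query*.

Keep the agents in a heap. The initial key of an agent is the rate from a first query, divided by $\gamma_0$. Rates only grow, so a key remains a lower bound on its agent's minimum rate. Repeatedly query the agent with the smallest key. If the returned rate is at most $\gamma_1$ times the key, select the pair. Otherwise reset the key to that rate divided by $\gamma_0$.

A reset multiplies the key by more than $1+\epsilon$, and a rate grows by a factor of at most $(1+\epsilon)^{2K}$ overall. So each agent has $O(K)$ resets and at most $2K$ selections. Each of its queries costs $KN_i\cdot\mathrm{poly}(1/\epsilon)$, which gives the bound. □

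**Lemma 3.3** *Given a $K$-solution, an allocation of value at least $\frac79\sum_i\mathrm{val}_i$ can be found deterministically with $O(KN\log(KN))$ operations.*

**Proof:** There are $O(KN)$ pieces, so sorting them and computing both splits fits the bound. Each of the $3K$ classes has $O(N)$ pieces. We try every class, and both values of the trail coin and of the coin in Copy.

It remains to fix the other coins of Transfer. The proof of Theorem 2.3 uses the payment in Transfer only through its lower bound $\psi$ from (2). Given the coin that governs the agent's status, $\psi$ is affine in the other coins, with $O(1)$ terms per incident edge. So $\sum_iB_i\psi_i$ is a polynomial of degree two in the coins, with $O(N)$ monomials. The method of conditional expectations finds, in $O(N)$ operations, coins at which it is at least its mean.

The best allocation found is worth at least the weighted average bounded in Theorem 2.3. □

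## 4 Inapproximability of GAP

**Theorem 4.1** *Assuming the Unique Games Conjecture, for every $\epsilon>0$ it is NP-hard to approximate GAP to a factor $5/6+\epsilon$.*

A unique game is a bipartite graph with a permutation $\pi_e$ of $[R]$ on each edge. A labeling of the vertices satisfies $e=(a,v)$ if $\pi_e$ maps the label of $a$ to the label of $v$. The conjecture [Kho02] says that for every $\delta>0$ there is an $R$ for which the following cases are NP-hard to distinguish. YES: some labeling satisfies a $1-\delta$ fraction of the edges. NO: no labeling satisfies more than a $\delta$ fraction. The graph may be assumed regular on each side (see [Vis26, Section 2.4]).

Our reduction uses switch items as in [CG10], bins indexed by long codes as in [Vis26], and the two-query test of [KKMO07]. A switch item may move along only one coordinate of the cube, and the direction of its move serves as a label.

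Let $\mathcal V$ be the right side of the game. Fix a small rational $\nu>0$. For $x\in\{\pm1\}^R$, let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped, and define $x^e$ by $(x^e)_{\pi_e(i)}=x_i$.

- For each $v\in\mathcal V$ and each $x$ there are two bins $(v,x,1)$ and $(v,x,2)$, of capacity $1$.
- For each $(v,x)$ there is a *switch item* of size $1$ and profit $1/(2^{R+1}|\mathcal V|)$. It fits only the bins of $v$ whose string is within Hamming distance $1$ of $x$.
- Choose a uniform left vertex $a$, independent uniform edges $e=(a,v)$ and $e'=(a,v')$, a uniform $x$, and independent uniform $c,c'\in\{1,2\}$. Obtain $y$ from $-x$ by flipping each coordinate with probability $\nu$. Each outcome gives a *test item* whose profit is the probability of that outcome. It fits only the bins $(v,x^e,c)$ and $(v',y^{e'},c')$. Its size is the reciprocal of the number of test items.

The switch items have total profit $1/2$, and the test items have total profit $1$. A test item can be packed exactly when one of its bins holds no switch item.

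**Lemma 4.2** *In the YES case, some packing has profit at least $3/2-2\delta-\nu$.*

**Proof:** Let $i$ be the label of $v$. For each $x$ with $x_i=1$, put the switch items $(v,x)$ and $(v,x^{\oplus i})$ into the two bins at $(v,x)$. This packs all switch items. A test item is blocked only if $e$ or $e'$ is unsatisfied, or if the noise flipped the coordinate given by the label of $a$. □

**Lemma 4.3** *In the NO case, for every integer $t\ge1$, every packing has profit at most $5/4+2(1-2\nu)^t+4\sqrt{t3^t}\,\delta^{1/4}$.*

**Proof:** Let $f_v(x)$ be the fraction of the two bins at $(v,x)$ that hold a switch item. Let $g_v(x)=1/2$ if the switch item $(v,x)$ is packed, and let $h_{v,i}(x)=1/2$ if it is packed at $x^{\oplus i}$. Both are $0$ otherwise.

For a left vertex $a$, average over its edges $e=(a,v)$:

$$F(x)=\mathbb E_ef_v(x^e),\qquad G(x)=\mathbb E_eg_v(x^e),\qquad H_i(x)=\mathbb E_eh_{v,\pi_e(i)}(x^e).$$

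Counting the switch items that arrive at and leave each string gives $F=G+\Delta$, where $\Delta(x)=\sum_i\big(H_i(x^{\oplus i})-H_i(x)\big)$. In particular $\mathbb EF=\mathbb EG$.

Let $\mathsf T$ be the operator $(\mathsf TF)(x)=\mathbb E[F(y)\mid x]$. It is self-adjoint, and it multiplies the Fourier coefficient of a set $S$ by $(2\nu-1)^{|S|}$. By regularity, the profit is at most

$$1+\mathbb E_a\big[\mathbb EF-\langle F,\mathsf TF\rangle\big].$$

Since $G\le1/2$, we have $\mathbb EG-\langle G,\mathsf TG\rangle=\frac14-\mathbb E\big[(\frac12-G(x))(\frac12-G(y))\big]\le\frac14$. Also $\langle F,\mathsf TF\rangle-\langle G,\mathsf TG\rangle=\langle F+G,\mathsf T\Delta\rangle\ge-2\|\mathsf T\Delta\|_2$. So the profit is at most $\frac54+2\,\mathbb E_a\|\mathsf T\Delta\|_2$.

Let $d_i=\mathbb EH_i$ and $\mu_a=\max_id_i$, and note that $\sum_id_i\le1/2$. Label $a$ by a maximizing $i$. Label each $v$ at random, choosing $i$ with probability at least $\mathbb Eh_{v,i}$. This satisfies at least an $\mathbb E_a\mu_a$ fraction of the edges in expectation. Hence $\mathbb E_a\mu_a\le\delta$.

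Let $P$ be the part of $\Delta$ of Fourier degree at most $t$, and let $P_i(x)=P(x^{\oplus i})-P(x)$. Then $\sum_i\|P_i\|_2^2\le4t\|P\|_2^2$. Bonami's inequality [Bon70] states that $\|Q\|_4\le3^{t/2}\|Q\|_2$ for every $Q$ of degree at most $t$. With the Hölder and Cauchy–Schwarz inequalities,

$$\|P\|_2^2=\langle\Delta,P\rangle=\sum_i\langle H_i,P_i\rangle\le\sum_id_i^{3/4}\|P_i\|_4\le2\sqrt{t3^t}\,\mu_a^{1/4}\|P\|_2.$$

Since $\|\Delta\|_2\le1$, we get $\|\mathsf T\Delta\|_2\le(1-2\nu)^t+2\sqrt{t3^t}\,\mu_a^{1/4}$. Averaging over $a$ and using concavity proves the lemma. □

To prove Theorem 4.1, choose $\nu$ small, then $t$ large, and then $\delta$ small. The two lemmas separate profits arbitrarily close to $3/2$ and $5/4$. The instance has polynomial size because $R$ is a constant.

## 5 Discussion

The integrality gap of the configuration LP for MBA lies between $7/9$ and $2\sqrt2-2$, and we do not determine it.

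Lemma 2.5 has no slack. Suppose two thirds of an agent's bundles are distinct single items of size $1$, and the rest are filled with tiny items. Then $\Lambda$ tends to $2$ as the tiny sizes tend to $0$. This agent sometimes has two large edges in the second split, and Transfer and Copy may deny it both. A better factor may require protecting such agents, for instance by letting the first stage react to large items as well.
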